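# When Does Averaging Enforce Sharing: Identifiability from Typed Relations with Spare Latent Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Related observations can make latent factors identifiable. A standard way to exploit them is to average some latent coordinates across each related pair and to require that both members still be reconstructed. The supporting theory treats averaged coordinates as shared and uses as many coordinates as there are factors, whereas implementations use more. We ask how many spare coordinates this reasoning survives, and the answer is at most one. With one spare coordinate, reconstruction under a sparse mask recovers the true mask, and a factor can enter another exactly when its relation signature is contained in the other's *or is disjoint from it*. Factor-wise recovery thus requires an intersecting antichain, and Milner's bound replaces Sperner's. With two spare coordinates, every relation design admits a fully mixed encoder that reconstructs every pair under the true mask. With $k+1$ spare coordinates, where $k$ is the largest number of factors changed by a relation, almost every encoder permits perfect reconstruction with one active coordinate per relation type. This threshold is sharp. Finally, we prove that the KL term of the variational objective restores identifiability at every width in the small-noise limit, under regularity conditions on the encoder.

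## 1 Introduction

Observations $x=f(z)$ do not determine the factors $z$ that generated them (Locatello et al., 2019), but pairs that agree in some factors can (Locatello et al., 2020). Anonymous (2027) studies pairs labelled by a *relation type*, where each type changes a fixed, unknown set of factors. The *signature* $S_r$ of factor $r$ is the set of types that change it. Their theorem says that a representation whose signatures are no denser than the true ones can mix $z_q$ into $z_r$ only if $S_q\subseteq S_r$.

Their algorithm does not measure signatures directly. For each type, a learned sparse mask marks some coordinates as active. The others are replaced by their averages over the pair before decoding. The rationale is that averaging destroys any variation in those coordinates, so that accurate reconstruction is possible only if they are shared. The theorem concerns $d=K$ coordinates for $K$ factors, while the image comparisons use $d=10$ for $K=5,6,7$. This raises our question: *how many spare coordinates can a model have before averaging stops enforcing sharing?*

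Consider two factors, with type 1 changing $z_1$ and type 2 changing $z_2$. Take the encoder
$$h(z)=(z_1+z_2,\ z_2,\ z_2),$$
and let type $\tau$ activate coordinate $\tau$ only. The decoder $y\mapsto(y_1-y_3,\,y_2)$ recovers $z$ from every pair. The mask is the true one, yet the first coordinate mixes both factors. Under type 2, averaging does corrupt that coordinate, but the third coordinate suffers the same corruption and the decoder subtracts it. An averaged coordinate carries information about the partner, and spare coordinates let the decoder use it. We call this a *leak*.

Informally, suppose that reconstruction is perfect and that the mask is no denser than the truth. Let $k$ be the largest number of factors changed by one type. Then the guarantee depends on the width as follows.

| Width | Mask | When $z_q$ can enter the coordinate of $z_r$ |
|---|---|---|
| $d=K$ | recovered | $S_q\subseteq S_r$ |
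| $d=K+1$ | recovered | $S_q\subseteq S_r$ or $S_q\cap S_r=\varnothing$ |
| $d\ge K+2$ | the true mask is not sparsest if $k\ge2$ | always |
| $d\ge K+k+1$ | any mask with one entry per type works | almost every encoder works |

Our contributions are as follows.

1. In Sections 3.1 and 3.2 we characterize the mixing that survives with one spare coordinate. The result covers all $C^1$ encoders of generically full rank and all measurable decoders.
2. In Section 3.3 we show that identifiability fails for every design with two spare coordinates. We bound the number of mask entries that further coordinates can replace, and find the exact width at which reconstruction becomes vacuous.
3. In Section 4 we prove a guarantee at every width for the full variational objective, in the small-noise limit.

**Related Work.** Aggregating posteriors over a group goes back to Bouchacourt et al. (2018) and Hosoya (2019). Ada-GVAE (Locatello et al., 2020) chooses the averaged coordinates separately for each pair. Its identifiability theorem, like that of Anonymous (2027), compares invertible models of the true dimension. Guarantees based on alignment (von Kügelgen et al., 2021) impose invariance directly. Other sparsity results constrain a latent mechanism or a decoder (Lachapelle et al., 2026; Matthes et al., 2026), and Shrestha & Fu (2025) handle unknown dimensions by distribution matching. To our knowledge, no earlier work determines what reconstruction from an averaged code identifies when $d>K$.

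The closest known failure is the *shortcut problem* of Szabó et al. (2017), in which a wide varying block encodes the whole input and the shared block is ignored. A sparsity budget rules this out. A leak passes through the other block, which the budget does not count.

We borrow several ideas. The counting argument in Lemma A.2 is from Anonymous (2027). That sums of features can determine a set is familiar from Zaheer et al. (2017). Theorem 3.6 adapts the prevalence arguments of Sauer et al. (1991) and Barański et al. (2020). Dai & Wipf (2019) showed that the KL term prunes surplus coordinates of an ordinary VAE in the small-noise limit, and Section 4 develops this idea for averaged pairs.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_r$ for a standard basis vector, $J_h$ for a Jacobian, and $y_A$ for the coordinates of $y$ in $A$. The number of nonzero entries of $M$ is $\|M\|_0$. A function *depends on* $z_q$ if its partial derivative in $z_q$ is not identically zero.

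**Definition 2.1 (Typed pairs).** *Let $K\ge2$ and $x=f(z)$, with $f:\mathbb R^K\to\mathbb R^D$ injective and $C^1$. The active factor matrix $B\in\{0,1\}^{T\times K}$ has nonempty row supports $R_\tau$ and nonempty column supports $S_r$. Put $k_\tau=|R_\tau|$, $k=\max_\tau k_\tau$ and $V_\tau=\operatorname{span}\{e_r:r\in R_\tau\}$. Each type has positive probability. A pair of type $\tau$ has a continuous, positive density, symmetric in its two members, on*
$$\Omega_\tau=\{(z,z'):z'-z\in V_\tau\}\cong\mathbb R^{K+k_\tau}.$$

**Definition 2.2 (Encoder, mask and code).** *An encoder is a $C^1$ map $h:\mathbb R^K\to\mathbb R^d$ whose Jacobian has rank $K$ on a dense set. A mask is a matrix $M\in\{0,1\}^{T\times d}$, with row supports $A_\tau$, their complements $C_\tau$, and column supports $\hat S_s$. The code of a pair of type $\tau$ is*
$$\Phi_\tau(z,z')_s=\begin{cases}h_s(z),&s\in A_\tau,\\ \tfrac12\big(h_s(z)+h_s(z')\big),&s\in C_\tau.\end{cases}\tag{1}$$

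Here $h$ is the posterior mean composed with $f$. The rank condition replaces the invertibility assumed when $d=K$. The number of *spare* coordinates is $m=d-K$. A coordinate is *idle* if $\hat S_s=\varnothing$, and $[B\,|\,0]$ denotes the true mask padded with idle coordinates.

**Definition 2.3 (Decodability).** *The pair $(h,M)$ is decodable if some Borel map $g:\mathbb R^d\to\mathbb R^K$ satisfies $g(\Phi_\tau(z,z'))=z$ for every $\tau$ and almost every $(z,z')\in\Omega_\tau$. It is exactly decodable if a continuous $g$ does so for every pair.*

As in the algorithm, the decoder is not told the type. If $\mathbb E\|x\|^2<\infty$, decodability means that the infimum of the squared reconstruction error over continuous decoders is zero. Indeed, that infimum equals $\mathbb E\|x-\mathbb E[x\mid\Phi]\|^2$, and $f$ has a Borel inverse.

## 3 Identifiability from Averaged Codes

### 3.1 From Spare Coordinates to Leaks

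We first bound how sparse a decodable mask can be.

**Theorem 3.1 (Active coordinates per type).** *If $(h,M)$ is decodable, then for every $\tau$,*
$$|A_\tau|\ \ge\ \max\{1,\ k_\tau-(m-1)_+\}.\tag{2}$$

The proof is in Appendix B. A leak of rank $\ell$ makes the set of codes $(K+\ell)$-dimensional, so $\ell\le m$. An average also forgets which member of the pair contributed which value. Resolving this costs one more active coordinate, so the first spare coordinate saves nothing.

### 3.2 One Spare Coordinate Allows Only Nested or Disjoint Mixing

**Theorem 3.2 (Mixing with one spare coordinate).** *Let $d=K+1$, and let $(h,M)$ be decodable with $\|M\|_0\le\|B\|_0$. After reordering the coordinates, $M=[B\,|\,0]$, and for all $r,q\in[K]$,*
$$h_r\text{ depends on }z_q\quad\Longrightarrow\quad S_q\subseteq S_r\ \text{ or }\ S_q\cap S_r=\varnothing.\tag{3}$$
*Conversely, each dependence allowed by (3) occurs for a linear encoder that is exactly decodable under $[B\,|\,0]$ by a linear decoder. For $d=K$, the same statements hold with $M=B$ and without the second alternative.*

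**Remark (Proof sketch).** The encoder traces a hypersurface, and a leak displaces the code along one direction. If that direction were tangent to the hypersurface, the symmetry of the average would fold the codes onto themselves. It is therefore transverse, and the codes of a leaking type fill an open set. This forces the decoder to agree almost everywhere on that set with a $C^1$ map, whose kernel all leaking types must share. The kernel direction vanishes on every coordinate that a leaking type activates, which gives the disjointness in (3). The full proof is in Appendix C.

**Corollary 3.3 (Factor-wise identifiability and capacity).** *Let $d=K+1$. The following are equivalent.*

1. *For every $(h,M)$ as in Theorem 3.2, each $h_r$, $r\in[K]$, is a strictly monotone function of $z_r$ alone.*
2. *The signatures form an intersecting antichain: $S_q\not\subseteq S_r$ and $S_q\cap S_r\ne\varnothing$ whenever $q\ne r$.*

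*Such a matrix $B$ exists if and only if $K\le\binom{T}{\lfloor T/2\rfloor+1}$.*

The proof is in Appendix D. At $d=K$ the corresponding bound is Sperner's $\binom{T}{\lfloor T/2\rfloor}$ (Anonymous, 2027). The new requirement is that every two factors sometimes change *together*. Changing one factor at a time, seemingly the cleanest design, makes all signatures disjoint and so excludes no individual dependence.

### 3.3 Two or More Spare Coordinates

Call an encoder *unmixed* if each coordinate depends on at most one factor. A factor may occupy several coordinates.

**Theorem 3.4 (Failure for every design).** *Let $d\ge K+2$ and let $B$ be arbitrary.*

*(a) For every $\varepsilon>0$ there is a quadratic encoder, exactly decodable under $[B\,|\,0]$, with*
$$h_r(z)=z_1+\dots+z_K+\varepsilon2^{-r}z_r,\qquad r\in[K].$$

*(b) If $k\ge2$, every decodable $(h,M)$ that minimizes $\|M\|_0$ has $\|M\|_0<\|B\|_0$, and its encoder is not unmixed.*

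In (a), the mask is correct and every pair is reconstructed, although the $K$ non-idle coordinates are almost the same function. In (b), minimizing the mask *forces* mixing. Part (b) rests on the following construction.

**Proposition 3.5 (Trading coordinates for mask entries).** *Let $m\ge1$, and let $s_{\min}$ be the least $\|M\|_0$ among decodable pairs of width $K+m$. If $Q\subseteq[K]$ satisfies $|Q|\le m$ or $\max_\tau|Q\cap R_\tau|\le m-1$, then*
$$s_{\min}\le\|B\|_0-\sum_\tau\big(|Q\cap R_\tau|-1\big)_+.\tag{4}$$
*If every type changes exactly $k$ factors and $m\le k$, then*
$$k-m+1\ \le\ s_{\min}/T\ \le\ k-m+2+4\sqrt{m\log(4T)}.\tag{5}$$

Both results are proved in Appendix E. For $\log(4T)\ll m\le k$, each spare coordinate thus replaces about one mask entry of every type. At $m=k+1$ no special construction is needed.

**Theorem 3.6 (Reconstruction becomes vacuous).**

*(a) Let $d\ge K+k+1$ and let $h^0:\mathbb R^K\to\mathbb R^d$ be any $C^1$ map. For Lebesgue-almost every polynomial map $\psi$ of degree at most three, $h^0+\psi$ is an encoder that is decodable under every mask with no zero row. One decoder serves all these masks, even if the nonempty active set is chosen separately for each pair.*

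*(b) Let $K\le d\le K+k$ and let $M$ have one entry per row. Then the encoders decodable under $M$ are nowhere dense in the topology of $C^1$ convergence on compact sets.*

The proof is in Appendix F. Part (a) also covers the adaptive rule of Ada-GVAE, which leaves at least one coordinate unaveraged.

## 4 Identifiability from the Variational Objective

The variational method adds noise and a KL penalty to the code. A *model* now consists of a $C^1$ mean $h$, Borel variances $v:\mathbb R^K\to(0,\infty)^d$, a mask $M$, and a Borel decoder $\hat f:\mathbb R^d\to\mathbb R^D$. No rank condition is imposed on $h$. Let $\tilde q$ be the diagonal Gaussian obtained by applying (1) to both $h$ and $v$. With $Y\sim\tilde q$, the objective of Anonymous (2027) for a Gaussian likelihood is, up to constants,
$$\mathcal L_\beta=\mathbb E\|x-\hat f(Y)\|^2+\beta\,\mathbb E\,D_{\rm KL}\big(\tilde q\,\|\,\mathcal N(0,I_d)\big),$$
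where the likelihood variance has been absorbed into $\beta$.

**Assumption 4.1 (Regular data).** *The map $f$ is bi-Lipschitz, and $z$ has finite second moment and finite differential entropy.*

Consider the true model, with $h=(z,0)$, $M=[B\,|\,0]$ and $\hat f(y)=f(y_{[K]})$. Give it variance $\beta$ on the first $K$ coordinates and variance $1$ on the others. Direct substitution gives $\mathcal L_\beta\le\frac K2\beta\log\frac1\beta+O(\beta)$. Models that do this well are identified in the limit.

**Theorem 4.2 (Identifiability at every width).** *Let Assumption 4.1 hold, and let $d\ge K$, $\|M\|_0\le\|B\|_0$ and $\beta_n\to0$. Suppose that models $(h^n,v^n,M,\hat f^n)$ satisfy, for a constant $C$:*

1. *$\mathcal L_{\beta_n}\le\frac K2\beta_n\log\frac1{\beta_n}+C\beta_n$;*
2. *$\sup_z v^n_s(z)\le C\inf_z v^n_s(z)$ for every $s$;*
3. *$h^n\to h$ in $C^1$ on compact sets.*

*Then, after reordering, $M=[B\,|\,0]$ and $J_{h_{[K]}}$ is invertible on a dense set. For $r\in[K]$, the coordinate $h_r$ depends on $z_q$ only if $S_q\subseteq S_r$.*

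The proof is in Appendix G. The KL term charges for the information that the code holds about the partner, and that charge diverges if a coordinate with vanishing noise leaks.

The theorem applies to the limit points of minimizers over any $C^1$-precompact class of means containing the true one, with variances restricted by condition 2. For such a class it also characterizes the budget without labels. The number $\|B\|_0$ is the smallest budget at which the optimal value stays within $O(\beta)$ of its value without a budget. This uses the lower bound (10), which holds for every mask.

## 5 Consequences for Benchmark Designs

Table 1 evaluates our results for the matrices used by Anonymous (2027) at $d=10$, treating the factors as continuous.

**Table 1: Smallest decodable budget at $d=10$.**

| Design | $K$ | $T$ | $k$ | $K+k+1$ | $\lVert B\rVert_0$ | $s_{\min}$ |
|---|---|---|---|---|---|---|
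| Shapes3D | 6 | 4 | 3 | 10 | 12 | 4 |
| dSprites | 5 | 4 | 3 | 9 | 10 | 4 |
| MPI3D-Real | 7 | 5 | 3 | 11 | 14 | between 5 and 9 |

The first two designs lie in the range of Theorem 3.6(a). In the third, the signatures are the edges of a graph with degrees $3,3,3,3,2$. This graph is $K_4$ with one edge subdivided, and taking $Q$ to be a five-cycle in (4) gives the bound 9.

Corollary 3.3 also shows that four types can identify at most four factors with one spare coordinate. The design with six factors and four types, which attains Sperner's bound, therefore loses its reconstruction guarantee at $d=7$.

## 6 Discussion and Limitations

Reconstruction from a sparsely masked average enforces sharing at the true width. With one spare coordinate it still identifies the factors of an intersecting antichain, and with two it identifies those of no design. None of this contradicts the theorem of Anonymous (2027). It shows that any guarantee for wider models must draw on something beyond the mask and the reconstruction error. Theorem 4.2 shows that the KL term can supply it.

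**Limitations.** Our results concern population objectives and continuous factors. We ran no experiments and do not claim that training finds the leaking encoders. The decoders in Proposition 3.5 and Theorem 3.6 may be discontinuous, although continuous ones approach zero error. Theorem 4.2 is asymptotic and needs its regularity conditions. The size of the leak at a fixed $\beta>0$ remains open.

## References

Anonymous. When do relations reveal factors: Learning identifiable representations from typed relations. Under review at *ICLR*, 2027.

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020. arXiv:1811.05959.

D. Bouchacourt, R. Tomioka, and S. Nowozin. Multi-level variational autoencoder: Learning disentangled representations from grouped observations. In *AAAI*, 2018.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. In *ICLR*, 2019.

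H. Hosoya. Group-based learning of disentangled representations with generalizability for novel contents. In *IJCAI*, 2019.

S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27(71):1–90, 2026.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*, 2019.

F. Locatello et al. Weakly-supervised disentanglement without compromises. In *ICML*, 2020.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. In *ICLR*, 2026.

E. C. Milner. A combinatorial theorem on systems of sets. *Journal of the London Mathematical Society*, 43:204–206, 1968.

T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

S. Shrestha and X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. In *ICLR*, 2025.

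A. Szabó, Q. Hu, T. Portenier, M. Zwicker, and P. Favaro. Challenges in disentangling independent factors of variation. arXiv:1711.02245, 2017.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. In *NeurIPS*, 2021.

M. Zaheer et al. Deep sets. In *NeurIPS*, 2017.

## A Two Basic Lemmas

We use three standard facts. The rank of a continuous matrix function is locally constant on an open dense set. A $C^1$ submersion pulls null sets back to null sets. The critical values of a $C^1$ function of one variable form a null set (Sard).

Fix a decoder $g$. Call a pair of $C^1$ maps $(F,Z)$ on an open subset of a Euclidean space *decoded* if $g\circ F=Z$ almost everywhere. The main example is $(\Phi_\tau,z)$.

**Lemma A.1 (Collisions).** *Let $(F,Z)$ and $(\tilde F,\tilde Z)$ be decoded.*

*(i) If $C^1$ submersions $\alpha,\tilde\alpha$ with a common domain satisfy $F\circ\alpha=\tilde F\circ\tilde\alpha$, then $Z\circ\alpha=\tilde Z\circ\tilde\alpha$.*

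*(ii) If $F$ and $\tilde F$ are submersions at $a$ and $\tilde a$, and $F(a)=\tilde F(\tilde a)$, then $Z(a)=\tilde Z(\tilde a)$.*

*(iii) On an open set where $J_F$ has constant rank, $\ker J_F\subseteq\ker J_Z$.*

*Proof.* In (i), the identity holds almost everywhere, hence everywhere by continuity. For (ii), the set $\{(b,\tilde b):F(b)=\tilde F(\tilde b)\}$ is a manifold near $(a,\tilde a)$ and both projections are submersions, so (i) applies. For (iii), the constant rank theorem gives a coordinate box in which $F$ depends only on the first $\operatorname{rank}J_F$ coordinates. By Fubini's theorem and continuity, so does $Z$. ∎

**Lemma A.2 (Counting).** *Let $P\subseteq[d]$ have size $K$. Let $L\in\mathbb R^{P\times[K]}$ be invertible, with $L_{sq}\neq0$ only if $S_q\subseteq\hat S_s$. If $\|M\|_0\le\|B\|_0$, then after reordering $P=[K]$ and $M=[B\,|\,0]$.*

*Proof.* A nonzero term of $\det L$ gives a bijection $\pi:P\to[K]$ with $S_{\pi(s)}\subseteq\hat S_s$. These inclusions already account for $\|B\|_0$ entries of $M$, so there are no others. ∎

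## B Proof of Theorem 3.1

Let $\alpha_\tau$ and $\ell_\tau$ be the ranks of $J_{h_{A_\tau}}$ and $J_{h_{C_\tau}}$ restricted to $V_\tau$. Let $\mathcal U$ be the open dense set on which $J_h$ has rank $K$ and all these ranks are locally constant. We prove that on $\mathcal U$,
$$\ell_\tau\le m,\qquad\alpha_\tau+\ell_\tau\ge k_\tau+\mathbf 1[\ell_\tau\ge1].\tag{6}$$
Since $|A_\tau|\ge\alpha_\tau$ and $\ell_\tau\le k_\tau$, this implies (2). Fix $z^0\in\mathcal U$.

**Step 1: a leak occupies spare coordinates.** Choose a pair near $(z^0,z^0)$ at which $J_{\Phi_\tau}$ has locally constant rank. By Lemma A.1(iii), its kernel consists of the vectors $(0,\delta)$ with $\delta\in V_\tau$ and $J_{h_{C_\tau}}(z')\delta=0$. The kernel has dimension $k_\tau-\ell_\tau$, so the rank is $K+\ell_\tau\le d$.

**Step 2: a leak needs one more active coordinate.** Injectivity of $J_h$ gives $\alpha_\tau+\ell_\tau\ge k_\tau$. Suppose equality holds and $\ell_\tau\ge1$. Let $w$ denote the factors outside $R_\tau$. Choose $\alpha_\tau$ coordinates $a$ of $h_{A_\tau}$ and $\ell_\tau$ coordinates $b$ of $h_{C_\tau}$ that realize the two ranks. Then $(w,a,b)$ is a chart near $z^0$.

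By constancy of the ranks, on a small box $h_{A_\tau}$ is a function of $(w,a)$ and $h_{C_\tau}$ is a function of $(w,b)$. The diffeomorphism
$$\big((w,a,b),(w,a',b')\big)\longmapsto\big((w,a,b'),(w,a',b)\big)$$
therefore preserves the code. It changes the first member when $b\ne b'$, contradicting Lemma A.1(i). ∎

## C Proof of Theorem 3.2

Let $d=K+1$. By (6) and the budget, $|A_\tau|=\alpha_\tau=k_\tau$ and $\ell_\tau\in\{0,1\}$ on $\mathcal U$. Write $W=J_h(z)$ and $E_\tau=\operatorname{span}\{e_s:s\in A_\tau\}$.

If $\ell_\tau=0$, then $WV_\tau=E_\tau$. If $\ell_\tau=1$, we say that $\tau$ *leaks* at $z$. The projection of $WV_\tau$ onto the coordinates $C_\tau$ is then a line $\mathbb Rn_\tau$, where $n_\tau$ vanishes on $A_\tau$. The projection of $WV_\tau$ onto $E_\tau$ is bijective, so
$$WV_\tau\oplus\mathbb Rn_\tau=E_\tau\oplus\mathbb Rn_\tau.\tag{7}$$

**Step 1: a normal form for a leak.** Let $\tau$ leak at $z^0\in\mathcal U$, and let $w$ denote the factors outside $R_\tau$. Choose $j$ with $(n_\tau)_j\ne0$ and normalize this entry to 1. Near $z^0$, the map $z\mapsto(w,h_j(z))$ is a submersion, and the differentials of its components span those of $h_{C_\tau}$. Hence $h_{C_\tau}(z)=\Gamma(w,h_j(z))$ locally, with $\Gamma\in C^1$.

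Putting $t=h_j(z')-h_j(z)$ gives $\Phi_\tau(z,z')=\Psi_\tau(z,t)$, where
$$\Psi_\tau(z,t)=\Big(h_{A_\tau}(z),\ \tfrac12\big[\Gamma(w,h_j(z))+\Gamma(w,h_j(z)+t)\big]\Big).$$
We have $\Psi_\tau(z,0)=h(z)$ and $\partial_t\Psi_\tau(z,0)=n_\tau/2$. The map $(z,z')\mapsto(z,t)$ is a submersion near $(z^0,z^0)$. By Fubini's theorem, $(\Psi_\tau,z)$ is decoded near $(z^0,0)$.

**Step 2: a leak cannot be tangent on an open set.** Suppose $n_\tau\in\operatorname{im}W$ throughout a neighbourhood of $z^0$. By (7), also $E_\tau\subseteq\operatorname{im}W$ there. Choose $i$ with $e_i\notin\operatorname{im}J_h(z^0)$, so that $i\in C_\tau$. The image under $h$ of a small neighbourhood of $z^0$ is a graph $y_i=\varphi(y_{-i})$ over a box. Since $E_\tau$ is tangent to it, $\varphi$ does not depend on $y_{A_\tau}$.

Use the local coordinates
$$\rho(y)=(h_{-i})^{-1}(y_{-i}),\qquad\eta(y)=y_i-\varphi(y_{-i})$$
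on the code space. They satisfy $\rho\circ h=\mathrm{Id}$ and $\eta\circ h=0$. The height $\eta$ involves only averaged coordinates, so
$$\eta(\Phi_\tau(z,z'))=\eta(\Phi_\tau(z',z)).\tag{8}$$

Put $u=\rho(\Psi_\tau(z,t))$. Since $u=z$ at $t=0$, we can use $(u,t)$ as coordinates on a box around $(z^0,0)$. Write $z=Z(u,t)$. The map $\Psi_\tau$ becomes $(u,t)\mapsto(u,H(u,t))$, with $H(u,0)=0$. Moreover,
$$\partial_tZ(z^0,0)=-J_\rho n_\tau/2\ne0,$$
because $n_\tau\in\operatorname{im}W$ and $J_\rho W=I$. Shrink the box so that one component of $\partial_tZ$ never vanishes. Then $H$ has two properties.

- *The derivative $\partial_tH$ vanishes on no open set.* Otherwise Lemma A.1(iii) would give $\partial_tZ=0$ there.
- *Each $H(u,\cdot)$ is monotone.* Otherwise it takes every value in some interval at least twice, and one such value is regular by Sard's theorem. This gives two regular points of $\Psi_\tau$ with equal codes and different $Z$, contrary to Lemma A.1(ii).

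Pick $(u_1,t_1)$ with $\partial_tH(u_1,t_1)\neq0$. Changing the sign of $\eta$ if necessary, assume this derivative is positive. For all $u$ near $u_1$, the function $H(u,\cdot)$ is then nondecreasing, so $tH(u,t)\ge0$.

Now take any pair $(z,z')\in\Omega_\tau$ close to $(u_1,u_1)$. Both it and its reversal have $u$ near $u_1$. Their values of $t$ are opposite, and their values of $H$ are equal by (8). Hence $H=0$ for these pairs. They cover a neighbourhood of $(u_1,0)$, contradicting the first property.

The set where $\tau$ leaks and $n_\tau\in\operatorname{im}W$ is closed in $\mathcal U$, and we have shown that it has empty interior. Removing these sets for all $\tau$ leaves an open dense set $\mathcal U'$.

**Step 3: all leaks have the same direction.** Fix $z\in\mathcal U'$. For each leaking type, $\Psi_\tau$ is a local diffeomorphism at $(z,0)$. Thus $g$ agrees almost everywhere near $h(z)$ with the $z$-component of $\Psi_\tau^{-1}$. These $C^1$ maps therefore coincide near $h(z)$ for all leaking types. Their common Jacobian $G$ at $h(z)$ satisfies $GW=I$ and $Gn_\tau=0$. If no type leaks, let $G$ be any left inverse of $W$.

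In either case $\ker G$ is a line $\mathbb Rn$, with $n\notin\operatorname{im}W$, and $n$ vanishes on $A_\tau$ for every leaking type. Applying $G$ to (7), or to $WV_\tau=E_\tau$, gives $GE_\tau=V_\tau$ for every type.

**Step 4: the mask is correct.** Let $\lambda\ne0$ be orthogonal to $\operatorname{im}W$. Then $\lambda^\top n\ne0$, so $\lambda_in_i\ne0$ for some $i$. No leaking type activates $i$, because $n_i\ne0$. No other type does, because such a type has $E_\tau\subseteq\operatorname{im}W$ and $\lambda_i\ne0$. So $i$ is idle.

Number this coordinate $K+1$ and scale $n$ so that $n_{K+1}=1$. The first $K$ columns of $G$ form an invertible matrix. Its inverse $L$ maps each $V_\tau$ onto $E_\tau$, so $L_{sq}\ne0$ implies $S_q\subseteq\hat S_s$. Lemma A.2 gives $M=[B\,|\,0]$ after reordering. As $B$ has no zero column, the idle coordinate is unique, and one ordering serves for all $z$.

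**Step 5: the remaining dependence.** For $a\in\mathbb R^K$, the vector $Wa-(Wa)_{K+1}n$ has last entry zero and is sent to $a$ by $G$. It therefore equals $(La,0)$, which gives
$$\frac{\partial h_r}{\partial z_q}=L_{rq}+n_r\frac{\partial h_{K+1}}{\partial z_q}.\tag{9}$$
The first term is nonzero only if $S_q\subseteq S_r$. If the second is nonzero, every type in $S_q$ leaks through coordinate $K+1$. As $n_r\ne0$, none of these types activates $r$, so $S_q\cap S_r=\varnothing$. Density of $\mathcal U'$ and continuity of $J_h$ give (3).

For $d=K$, append an idle coordinate equal to zero. The second term in (9) then vanishes.

**Step 6: the converse.** For $q=r$, use $h=(z,0)$. If $q\ne r$ and $S_q\subseteq S_r$, take $h=(z+z_qe_r,0)$. Averaging changes nothing, and $g(y)=y_{[K]}-y_qe_r$ decodes. Neither example needs the last coordinate.

If $S_q\cap S_r=\varnothing$, take $h=(z+z_qe_r,z_q)$ and $g(y)=y_{[K]}-y_{K+1}e_r$. For $\tau\notin S_q$ the code is $h(z)$. For $\tau\in S_q$, factor $r$ is shared and coordinate $r$ is averaged, so $y_r=z_r+y_{K+1}$. In both cases $g$ returns $z$. ∎

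## D Proof of Corollary 3.3

If condition 2 fails, Step 6 of Appendix C refutes condition 1. Assume condition 2. By (3), $h_r=\phi_r(z_r)$ for $r\in[K]$. The second term of (9) always vanishes, so $J_{h_{[K]}}=L$ is invertible on $\mathcal U'$. It remains to show that $\phi_r$ is monotone, since its derivative is nonzero on a dense set.

Suppose it is not. A regular value taken twice gives a $C^1$ diffeomorphism $b$ between disjoint open intervals with $\phi_r\circ b=\phi_r$. Let $\iota:U\to\tilde U$ be the map between the corresponding slabs of $\mathbb R^K$ that replaces $z_r$ by $b(z_r)$. Fix $\tau\in S_r$ and write $p=h_{K+1}$. Then
$$\Phi_\tau(z,z')=\big(h_{[K]}(z),\ \tfrac12(p(z)+p(z'))\big).$$

*Case 1: $J_p$ vanishes on $V_\tau$ throughout $U\cup\tilde U$.* Within each slab, $p$ is constant along $V_\tau$. So the map $(z,z')\mapsto(\iota z,\iota^{-1}z')$ preserves the code on $\Omega_\tau\cap(U\times\tilde U)$. This contradicts Lemma A.1(i).

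*Case 2: otherwise.* Exchanging the slabs if necessary, choose $z\in U$ with $J_p(z)|_{V_\tau}\ne0$ and with $J_{h_{[K]}}$ invertible at $z$ and $\iota z$. The interval $I=p(z+V_\tau)$ contains $p(\iota z)$ and has $p(z)$ in its interior. Hence, for a nonempty open set of $c$, both $c$ and $c+p(\iota z)-p(z)$ are interior to $I$.

By Sard's theorem on countably many line segments, almost every value in $I$ is attained at a point of $z+V_\tau$ where $J_p|_{V_\tau}\ne0$. We can therefore choose two such points $z',z''$ with $p(z')-p(z'')=p(\iota z)-p(z)$. The pairs $(z,z')$ and $(\iota z,z'')$ have the same code, and $\Phi_\tau$ is a submersion at both. This contradicts Lemma A.1(ii).

For the capacity, Milner (1968) proved that an intersecting antichain of subsets of $[T]$ has at most $\binom T{\lfloor T/2\rfloor+1}$ members. Conversely, any $K$ distinct sets of size $\lfloor T/2\rfloor+1$ form an intersecting antichain. Two of them can be chosen to cover $[T]$, so that $B$ has no zero row. ∎

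## E Proofs of Proposition 3.5 and Theorem 3.4

**Proof of (4).** Put $u_j(z)=\sum_{q\in Q}q^{j-1}z_q$ for $j\in[m]$. Any $m$ or fewer columns of this Vandermonde system are linearly independent. Take
$$h=(z,\ u_1,\ u_1u_2,\ \dots,\ u_1u_m).$$
Let type $\tau$ activate $R_\tau\setminus Q$, together with coordinate $K+1$ if $R_\tau\cap Q\ne\varnothing$. This mask has the size stated in (4).

The code $y$ displays $z_r$ for $r\notin Q$, and the midpoint $\bar z=(z_Q+z'_Q)/2$. It remains to find $\delta=(z_Q-z'_Q)/2$, which is supported on $I_\tau=Q\cap R_\tau$. We have
$$y_{K+1}-u_1(\bar z)=u_1(\delta),\qquad y_{K+j}-u_1(\bar z)u_j(\bar z)=u_1(\delta)u_j(\delta)\quad(j\ge2).$$
Almost surely, $u_1(\delta)=0$ only when $I_\tau=\varnothing$, in which case $\delta=0$. Otherwise the code determines $u(\delta)=(u_1(\delta),\dots,u_m(\delta))$. If $|Q|\le m$, this determines $\delta$.

Suppose instead that $|I_\sigma|\le m-1$ for all $\sigma$. The decoder takes the first $\sigma$ for which $u(\tilde\delta)=u(\delta)$ has a solution supported on $I_\sigma$. If $I_\tau\subseteq I_\sigma$, that solution is $\delta$. If not, a column indexed by $I_\tau\setminus I_\sigma$ lies outside the span of those indexed by $I_\sigma$. A solution then exists only for $\delta$ in a proper subspace of $\mathbb R^{I_\tau}$, which has probability zero. ∎

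**Proof of (5).** The lower bound is Theorem 3.1. Put $a=\sqrt{3m\log(4T)}$. If $2a\ge m-1$, the true mask satisfies the upper bound.

Otherwise include each factor in $Q$ independently with probability $(m-1-a)/k$. By Bernstein's inequality, $|Q\cap R_\tau|$ differs from $m-1-a$ by more than $a$ with probability at most $2\exp(-a^2/(3m))=1/(2T)$. Some $Q$ therefore has $m-1-2a\le|Q\cap R_\tau|\le m-1$ for all $\tau$. Now (4) gives $s_{\min}/T\le k-m+2+2a$. ∎

**Proof of Theorem 3.4(a).** Put $p(z)=\sum_qz_q$ and $c_r=2^r/\varepsilon$. Let
$$h_r=p+z_r/c_r\quad(r\in[K]),\qquad h_{K+1}=p,\qquad h_{K+2}=p^2,$$
and set any further coordinates to zero. The Jacobian of $h_{[K]}$ is positive definite, so $h$ is an encoder. Define the linear functions
$$\zeta_r(y)=c_r(y_r-y_{K+1}),\qquad\theta(y)=\sum_r\zeta_r(y)-y_{K+1}.$$
The numbers $\kappa_R=1+\sum_{r\in R}c_r$ are positive and distinct for distinct $R\subseteq[K]$. With $t=(p(z)-p(z'))/2$, the code of a pair of type $\tau$ satisfies
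$$\zeta_r=z_r+c_rB_{\tau r}t,\qquad\theta=\kappa_{R_\tau}t,\qquad y_{K+2}-y_{K+1}^2=t^2.$$
It therefore lies in the closed set $F_{R_\tau}$, where
$$F_R=\{y:\theta(y)^2=\kappa_R^2(y_{K+2}-y_{K+1}^2)\}.$$

On $F_R$ define $g_r=\zeta_r-c_r\mathbf 1[r\in R]\,\theta/\kappa_R$. Two different sets $F_R$ meet only where $\theta=0$, and the definitions agree there. So $g$ is continuous on their union, and extends continuously to $\mathbb R^d$ by Tietze's theorem. It returns $z$ for every pair. ∎

**Proof of Theorem 3.4(b).** Let $Q$ consist of two factors changed by a common type. Then (4) gives $s_{\min}<\|B\|_0$.

Now let $(h,M)$ be decodable and unmixed, and let $r\in R_\tau$. If no coordinate in $A_\tau$ depended on $z_r$, exchanging $z_r$ with $z'_r$ would preserve $\Phi_\tau$, contrary to Lemma A.1(i). Different factors need different coordinates, so $|A_\tau|\ge k_\tau$. Thus $\|M\|_0\ge\|B\|_0>s_{\min}$. ∎

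## F Proof of Theorem 3.6

**Part (a).** Let $N$ be the number of coefficients of $\psi$, and put $h=h^0+\psi$. For almost every $\psi$, the Jacobian $J_h$ has rank $K$ at all rational points, so $h$ is an encoder.

For nonempty $A\subseteq[d]$, let $\Phi^A$ be the code (1) with active set $A$. Call $(z,z')\in\Omega_\tau$, with $z\ne z'$, *confusable* if
$$\Phi^A(z,z')=\Phi^{A'}(a,a')$$
for some nonempty $A,A'$, some type $\sigma$, and some $(a,a')\in\Omega_\sigma$ with $a\ne z$. We show that a fixed pair is confusable only for a null set of $\psi$.

Fix $A,A',\sigma$. The $s$-th equation reads $\int h_s\,d\nu_s=0$. Here $\nu_s$ is $\delta_z$ or $(\delta_z+\delta_{z'})/2$, minus $\delta_a$ or $(\delta_a+\delta_{a'})/2$. Since $a\ne z$, the measure $\nu_s$ can vanish only if $s\notin A$ and $(a,a')=(z',z)$. Cubic polynomials interpolate arbitrary values at four points. So a nonzero $\nu_s$ has nonzero integral against some monomial of degree at most three.

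For the single competitor $(z',z)$, any $s\in A$ confines $\psi$ to an affine hyperplane. Near any other competitor, all $d$ equations can be solved, each for one coefficient of the corresponding $\psi_s$. The solutions are $C^1$ functions of $(a,a')$ and of the other $N-d$ coefficients. The resulting set of $\psi$ is a $C^1$ image of a set of dimension
$$N-d+K+k_\sigma<N,$$
so it is null. Countably many such neighbourhoods cover all competitors.

The set of confusable triples $(\psi,z,z')$ is $\sigma$-compact, hence Borel. By Fubini's theorem, for almost every $\psi$ almost no pair is confusable. Choose a $\sigma$-compact set of non-confusable pairs with $z\ne z'$ that has full measure in each $\Omega_\tau$. The points $(\Phi^A(z,z'),z)$, over these pairs and all nonempty $A$, form the $\sigma$-compact graph of a function. Extended by zero, this function is the required Borel decoder.

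**Part (b).** Choose $\tau$ with $k_\tau=k\ge m$, and a set $I\subseteq C_\tau$ of size $m$. A basic open set of $C^1$ maps constrains $h$ only on a compact set. Outside it, choose two pairs in $\Omega_\tau$ consisting of four distinct points. Modify $h$ near these points so that it vanishes at all four and, for each of the two pairs $(z,z')$:

- $J_h(z)$ maps $\mathbb R^K$ onto the span of the $K$ coordinates outside $I$;
- $J_h(z')$ maps $V_\tau$ onto the span of the coordinates in $I$, and vanishes on $V_\tau^\perp$.

Then $\Phi_\tau$ is a submersion with value zero at both pairs. By the implicit function theorem, every sufficiently small $C^1$ perturbation of $h$ still has a regular zero of $\Phi_\tau$ near each pair. By Lemma A.1(ii), no such perturbation is decodable. Every nonempty open set thus contains a nonempty open set with no decodable encoder. ∎

## G Proof of Theorem 4.2

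Write $\omega=(\tau,z,z')$, let $Y^n$ be the sampled code, and put $\Delta_n=\mathbb E\|x-\hat f^n(Y^n)\|^2$. Let $\gamma$ denote a standard Gaussian law of the appropriate dimension. Constants below do not depend on $n$.

**Step 1: the information about the partner is bounded.** The chain rule gives
$$\mathbb E\,D_{\rm KL}(\tilde q\|\gamma)=I(z;Y^n)+I(\omega;Y^n\mid z)+D_{\rm KL}(\operatorname{Law}Y^n\|\gamma).$$
Extend $f^{-1}$ to a Lipschitz map on $\mathbb R^D$. Applied to $\hat f^n(Y^n)$, it estimates $z$ with mean squared error $O(\Delta_n)$. Gaussians maximize entropy for a given second moment, so $I(z;Y^n)\ge\frac K2\log(1/\Delta_n)-C_1$. With $t_n=\Delta_n/\beta_n$, we obtain
$$\frac{\mathcal L_{\beta_n}}{\beta_n}-\frac K2\log\frac1{\beta_n}\ \ge\ t_n-\frac K2\log t_n+I(\omega;Y^n\mid z)+D_{\rm KL}(\operatorname{Law}Y^n\|\gamma)-C_1.\tag{10}$$
The function $t-\frac K2\log t$ is bounded below and tends to infinity with $t$. By condition 1, $\Delta_n\to0$ and both information terms in (10) are bounded.

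By condition 2, we may pass to a subsequence on which the variances tend to zero uniformly for $s$ in a set $P$, and are uniformly bounded below for $s\notin P$. Using the same standard Gaussian noise for all $n$, we have $Y^n_P\to Y^\infty:=\Phi_\tau(z,z')_P$ pointwise, where $\Phi$ is the code of the limit $h$.

Relative entropy is lower semicontinuous under weak convergence. Apply this to the law of $Y_P^n$, and to the conditional mutual information at each fixed $z$. Data processing and Fatou's lemma give
$$I(\omega;Y^\infty\mid z)<\infty,\qquad D_{\rm KL}(\operatorname{Law}Y^\infty\|\gamma)<\infty.\tag{11}$$

**Step 2: the coordinates in $P$ do not leak.** The variable $Y^\infty$ is a function of $\omega$. By the first bound in (11), its conditional law given $z$ has finite Shannon entropy for almost every $z$, and is therefore purely atomic.

Suppose $\partial h_s/\partial z_q\ne0$ on a ball $U$, with $s\in P\cap C_\tau$ and $q\in R_\tau$. For almost every $z\in U$, there is positive conditional probability that the type is $\tau$ and $z'\in U$. On this event $(h_s(z)+h_s(z'))/2$ has no atoms, a contradiction. Hence
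$$s\in P\text{ and }h_s\text{ depends on }z_q\quad\Longrightarrow\quad S_q\subseteq\hat S_s.\tag{12}$$

In particular, $Y^\infty=h_P(z)$. Its law is absolutely continuous by the second bound in (11). If $J_{h_P}$ had constant rank below $|P|$ on an open set, that set would have positive probability and a null image. So $J_{h_P}$ has rank $|P|$ on a dense set, and $|P|\le K$.

**Step 3: $P$ has $K$ elements.** We use a two-point testing argument. Suppose $|P|<K$. Choose $z^0$ and a nonempty $I\subseteq[K]$ such that $(h_P,z_I)$ has an invertible Jacobian at $z^0$. Fix a type $\tau$. The maps
$$\chi_n(z,z')=\big(\Phi^n_\tau(z,z')_P,\ z_I,\ z'_{R_\tau}\big)$$
converge in $C^1$ near $(z^0,z^0)$ to the local diffeomorphism $(h_P(z),z_I,z'_{R_\tau})$. For large $n$, they have inverses on a fixed cube, with values in a fixed compact set and Jacobian determinants bounded away from zero. In these coordinates, the pair density on the cube is bounded below uniformly in $n$.

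Split the cube into two halves along one coordinate of $z_I$, and match the halves by translation. For two matched pairs, the first observations $x,\tilde x$ are at distance at least $c_1>0$, because $f$ is bi-Lipschitz. Their Gaussian posteriors compare as follows.

- In every coordinate, the variances are within a factor $C$ of each other.
- In $P$, the means are equal.
- Outside $P$, the means are a bounded distance apart and the variances are bounded below.

The two posterior densities $q_1,q_2$ therefore satisfy $\int\min(q_1,q_2)\ge c_2>0$. For every output $a$,
$$\|x-a\|^2+\|\tilde x-a\|^2\ge c_1^2/2.$$
Integrating over the matched halves bounds $\Delta_n$ below by a positive constant. This contradicts Step 1.

**Step 4: conclusion.** We have $|P|=K$, and $J_{h_P}$ is invertible on a dense set. By (12), Lemma A.2 applies to its value at such a point. After reordering, $P=[K]$ and $M=[B\,|\,0]$, and (12) becomes the claimed inclusion. ∎
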